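# Inference in Randomized PCA and Least Squares via Convexity: A Short Proof for the Hadamard Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Dobriban proved that principal components computed from a subsampled randomized Hadamard transform (SRHT) of a fixed data matrix are asymptotically normal around their full-data values. To identify the variance, they expand a quartic polynomial in the random signs and exploit the dyadic structure of the Hadamard matrix.

We give a short, self-contained proof that avoids this expansion. The quartic is convex, and orthogonality of the transform makes its gradient small. It therefore stays near its mean, which is the fourth moment of a single Rademacher sum. The passage from quadratic forms to PCA then needs only the eigenvector equation and a scalar central limit theorem.

The proof works for every Hadamard matrix. It also weakens the assumptions $m/\log^2 n\to\infty$ and $\limsup m/n<1$ on the sketch size to $m(1-m/n)\to\infty$, which is necessary. The corresponding least-squares theorem follows by the same method.

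**Keywords:** Randomized Hadamard transform, sketching, principal component analysis, central limit theorem, convex Poincaré inequality.

**Mathematics Subject Classification (2020):** 62E20, 60F05, 68W20

## 1 Introduction

A tall data matrix $X\in\mathbb R^{n\times p}$ is often compressed to a random sketch $SX$ with about $m$ rows before it is analyzed. The user then sees the eigenvalues $\hat\Lambda_i$ of $X^\top S^\top SX$ but wants the eigenvalues $\Lambda_i$ of $X^\top X$. Error bars with the right coverage require the limiting law of $\hat\Lambda_i-\Lambda_i$, with $X$ held fixed and only $S$ random.

Wang, Zhang and Dobriban (2024), abbreviated WZD below, reduce this problem to central limit theorems for quadratic forms in $S^\top S$. Their central example is the SRHT, which flips signs at random, applies a Hadamard matrix and subsamples the result. It is delicate because all rows of the sketch share the same signs. We show that one convexity inequality controls this dependence.

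### 1.1 A concrete result: eigenvalues under the SRHT

**Theorem 1.1 (Informal).** *Let $\gamma=m/n$. Suppose that the singular values of $X$ are comparable and separated, its leverage scores tend to zero, and $m(1-\gamma)\to\infty$. Then*

$$\sqrt{\frac{m}{3(1-\gamma)}}\;\frac{\hat\Lambda_i-\Lambda_i}{\hat\Lambda_i}\Rightarrow\mathcal N(0,1).\tag{1}$$

This is the headline result of WZD (their Theorems 1.1 and 3.1), under a weaker assumption on $m$. The formal statement, which includes eigenvectors, is Theorem 3.1.

**Proof sketch of Theorem 1.1.** Let $a$ be the $i$th left singular vector of $X$. Put $R=\sqrt n\,HDa$, where $H$ is the normalized Hadamard matrix and $D=\operatorname{diag}(d)$ holds the signs. To first order, the relative error of $\hat\Lambda_i$ is $\|Sa\|^2-1$. Given $d$, this is a sum of independent centered variables with total variance $K(1-\gamma)/m$, where

$$K=\frac1n\sum_{r=1}^nR_r^4 .$$

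So far we have followed WZD. The difficulty is to prove that $K\to_P3$.

Each $R_r$ is a Rademacher sum, so $\mathbb EK=3-2\|a\|_4^4\to3$. As a function of $d$, the quantity $K$ is convex, with gradient $4n^{-1/2}\operatorname{diag}(a)H^\top R^3$, the cube being taken entrywise. Since $H^\top$ preserves lengths, the convex Poincaré inequality gives

$$\operatorname{Var}K\le2\,\mathbb E\|\nabla K\|^2\le32\,\|a\|_\infty^2\,\mathbb ER_1^6\le480\,\|a\|_\infty^2\to0 .$$

This line replaces the dyadic analysis. The inequality it uses has a three-line proof, included in Appendix A.

### 1.2 Main results and contributions

Our contribution is the proof of Theorem 3.1. Table 1 compares it with the original. Its only outside inputs are textbook facts such as Weyl's inequality, Lévy's continuity theorem and Slutsky's lemma.

*Table 1: The two proofs of Theorem 3.1.*

| Step | WZD | This paper |
|---|---|---|
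| Conditional variance | Classification of index quadruples, dyadic identity, second moment of a quartic chaos | One gradient bound |
| Lyapunov condition | Hoeffding's inequality, union bound, good event | The sixth moment already used for the gradient |
| Limit theorem needed | Matrix-valued | Scalar |
| Passage to PCA | Delta method with Kronecker products for convergent data, then subsequences | The eigenvector equation, used twice |

We also recover the general reduction theorems of WZD for PCA and least squares (their Theorems 2.9, 2.5 and B.2), and their least-squares theorem for the SRHT (their Theorem 3.2). One convention has to be corrected: the sign of a sketched eigenvector must be aligned with that of its target. Remark 3.7 shows that the eigenvector limit can otherwise fail.

### 1.3 Related Work

The limit laws, the reduction to quadratic forms, and the step of conditioning on the signs are due to WZD. We know of no other proof of their SRHT theorem. Ahfock et al. (2021) obtain normal limits for Hadamard sketches of fixed size. Yang et al. (2021) find first-order limits for sketched PCA in spiked models, allowing general Hadamard matrices.

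Concentration of coordinate averages of $HDa$ is a known phenomenon. The closest precedent for our key step is Ailon and Liberty (2009), who control $\|HDa\|_4$ as a convex function of the signs through Talagrand's inequality. Tropp (2011) uses convexity in the signs to bound row norms. For Gaussian diagonals, Cherapanamjeri and Nelson (2022) show that averages of Lipschitz functions of the coordinates concentrate at scale $\|a\|_\infty$. They also condition on the diagonal entries attached to large coordinates, a device that we use in Lemma 3.5. These works aim at embedding and approximation guarantees. Our observation is that the most elementary form of such concentration already determines the exact variance in the theorem of WZD.

The convex Poincaré inequality is a standard consequence of the inequality of Efron and Stein (1981); see Boucheron et al. (2013, Chapter 3). The first-order perturbation formulas are classical and appear in PCA in Anderson (1963).

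### 1.4 Organization of the paper

Section 2 states the reductions for a general sketch, and Section 3 states the results for the SRHT. Appendices A and B contain the entire proof of Theorem 3.1. Appendix C treats least squares and is not needed for that theorem.

### 1.5 Notation and Definitions

Throughout, $p$ is fixed, $1\le m<n$ and $n\to\infty$. Dependence on $n$ is suppressed. We write $\|\cdot\|$ for the Euclidean or operator norm and $e_k$ for the standard basis vectors.

The deterministic matrix $X$ has rank $p$ and thin SVD $X=ULV^\top$. Its singular values are $\ell_1\ge\dots\ge\ell_p$, its singular vectors are $u_k$ and $v_k$, and $\Lambda_k=\ell_k^2$. Put $\Sigma=X^\top X$ and $\hat\Sigma=X^\top S^\top SX$. The latter has eigenvalues $\hat\Lambda_1\ge\dots\ge\hat\Lambda_p$ and unit eigenvectors $\hat v_k$, signed so that $v_k^\top\hat v_k\ge0$. Finally,

$$Q(a,\tilde a)=a^\top(S^\top S-I_n)\tilde a,\qquad \Omega=U^\top(S^\top S-I_n)U=\big(Q(u_k,u_l)\big)_{k,l\le p}.$$

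A statistic may be left undefined on events whose probability tends to zero.

## 2 Reduction to Normality of Quadratic Forms

In this section $S$ is any random matrix with $n$ columns.

### 2.1 General Conditions

**Condition 2.1 (Boundedness).** *For a deterministic positive sequence $\eta\to0$, we have $\|\Omega\|=O_P(\eta)$.*

**Condition 2.2 (Normality along a deterministic unit vector $z\in\mathbb R^n$).** *There are deterministic symmetric $p\times p$ matrices $M$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that for every deterministic sequence of nonzero $b\in\mathbb R^p$,*

$$\frac{Q(Ub,z)}{\eta\sqrt{b^\top Mb}}\Rightarrow\mathcal N(0,1).$$

**Condition 2.3 (Condition number and eigengap, as in WZD).**

- **A:** $\limsup\ell_1/\ell_p<\infty$.
- **B:** A holds, and $\liminf\ell_k/\ell_{k+1}>1$ for each $k<p$.

### 2.2 Asymptotic Distributions under the General Conditions

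#### 2.2.1 Sketched PCA

Fix an index $i\le p$ and a unit vector $c\in\mathbb R^p$. Define $b\in\mathbb R^p$ by

$$b_i=0,\qquad b_k=\frac{\sqrt{\Lambda_i\Lambda_k}}{\Lambda_i-\Lambda_k}\,c^\top v_k\quad(k\ne i).\tag{2}$$

Define $\hat b$ in the same way from the sketched eigenvalues and eigenvectors.

**Theorem 2.4 (Inference in sketched PCA).** *Assume Conditions 2.1 and 2.3 B, and Condition 2.2 along $z=u_i$. Then*

$$\frac{\hat\Lambda_i-\Lambda_i}{\eta\sqrt{M_{ii}}\,\hat\Lambda_i}\Rightarrow\mathcal N(0,1).$$

*If $\liminf b^\top Mb>0$, or equivalently $\limsup(c^\top v_i)^2<1$, then also*

$$\frac{c^\top(\hat v_i-v_i)}{\eta\sqrt{\hat b^\top M\hat b}}\Rightarrow\mathcal N(0,1).$$

The proof is in Section B.1.

#### 2.2.2 Sketched Least Squares

For deterministic $y\in\mathbb R^n$, let $\beta=\Sigma^{-1}X^\top y$ and $\varepsilon=y-X\beta$. The sketch-and-solve and partial sketching estimators are

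$$\hat\beta=\hat\Sigma^{-1}X^\top S^\top Sy,\qquad\hat\beta^{(\mathrm p)}=\hat\Sigma^{-1}X^\top y .$$

To treat them together, let $(\check\beta,f)$ stand for either $(\hat\beta,\varepsilon)$ or $(\hat\beta^{(\mathrm p)},X\beta)$. Assume $f\ne0$ and put $z=f/\|f\|$. For a constant $\kappa\ge0$, define in the two cases respectively

$$\hat C_\kappa=\|S(y-X\hat\beta)\|^2\,\hat\Sigma^{-1},\qquad \hat C_\kappa=\|SX\hat\beta^{(\mathrm p)}\|^2\,\hat\Sigma^{-1}+\kappa\,\hat\beta^{(\mathrm p)}\hat\beta^{(\mathrm p)\top}.$$

**Theorem 2.5 (Inference in sketched least squares).** *Assume Condition 2.1, and Condition 2.2 along $z$. With $C=\|f\|^2\,VL^{-1}ML^{-1}V^\top$,*

$$\eta^{-1}C^{-1/2}(\check\beta-\beta)\Rightarrow\mathcal N(0,I_p).$$

*If moreover Condition 2.3 A holds, $\|Sz\|\to_P1$, and $M=I_p+\kappa U^\top zz^\top U$, then $C$ may be replaced by $\hat C_\kappa$.*

The proof is in Section C.1. Section C.4 checks that Theorems 2.4 and 2.5 contain the general theorems of WZD.

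## 3 Statistical Inference for the Subsampled Randomized Hadamard Transform

Let $H$ be any $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$, for instance the Walsh–Hadamard matrix. Let $D=\operatorname{diag}(d_1,\dots,d_n)$ contain uniform random signs, and let $B=\operatorname{diag}(B_1,\dots,B_n)$ contain Bernoulli$(\gamma)$ variables, all independent. Set

$$S=\gamma^{-1/2}BHD,\qquad\gamma=\frac mn,\qquad\eta=\sqrt{\frac{1-\gamma}{m}} .$$

Data of other sizes are padded with zero rows, and $n$ then denotes the padded size. Writing $U_{j:}$ for the rows of $U$, the delocalization hypothesis of WZD is

$$\max_{j\le n}\|U_{j:}\|\to0.\tag{3}$$

**PCA.** The following is the main theorem.

**Theorem 3.1 (Inference for eigenvalues and eigenvectors with the SRHT).** *Assume Condition 2.3 B, (3) and $m(1-\gamma)\to\infty$. Then (1) holds for each $i\le p$. Moreover, for every unit vector $c$ with $\limsup(c^\top v_i)^2<1$,*

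$$\sqrt{\frac m{1-\gamma}}\left(\sum_{k\ne i}\frac{\hat\Lambda_i\hat\Lambda_k}{(\hat\Lambda_i-\hat\Lambda_k)^2}(c^\top\hat v_k)^2\right)^{-1/2}c^\top(\hat v_i-v_i)\Rightarrow\mathcal N(0,1).\tag{4}$$

**LS.** In regression, delocalization of $z$ can stand in for (3).

**Theorem 3.2 (Inference in least squares with the SRHT).** *Assume Condition 2.3 A and $m(1-\gamma)\to\infty$. For either estimator of Section 2.2.2, suppose that (3) holds or that $\|z\|_\infty\to0$. Then*

$$\sqrt{\frac m{1-\gamma}}\;\hat C_2^{-1/2}(\check\beta-\beta)\Rightarrow\mathcal N(0,I_p).$$

**CLT.** The following lemmas, in which $a$ and $\tilde a$ are deterministic, verify the conditions of Section 2.

**Lemma 3.3 (Second moment).** *For all $a,\tilde a\in\mathbb R^n$, we have $\mathbb E\,Q(a,\tilde a)^2\le3\eta^2\|a\|^2\|\tilde a\|^2$.*

**Lemma 3.4 (Normal approximation).** *For unit vectors $a,\tilde a$, put $\sigma^2=1+2(a^\top\tilde a)^2$ and $\mu=\max(\|a\|_\infty,\|\tilde a\|_\infty)$. For all real $t$,*

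$$\Big|\mathbb E\,e^{\mathrm itQ(a,\tilde a)/\eta}-e^{-t^2\sigma^2/2}\Big|\le20\,t^2\mu+\frac{8|t|^3}{\sqrt{m(1-\gamma)}} .$$

*In particular, $Q(a,\tilde a)/(\eta\sigma)\Rightarrow\mathcal N(0,1)$ if $\mu\to0$ and $m(1-\gamma)\to\infty$.*

The next refinement is used only for Theorem 3.2.

**Lemma 3.5 (One delocalized vector suffices).** *The limit in Lemma 3.4 remains valid if $\mu\to0$ is weakened to $\|a\|_\infty\to0$.*

**Remark 3.6 (The condition on $m$ is necessary).** Put $k=\min(m,n-m)$, so that $k\le2m(1-\gamma)$. The event $B\in\{0,I_n\}$ has probability at least $(1-k/n)^n\ge4^{-k}$. On this event the statistic in (1) is undefined or zero. Hence (1) fails if $m(1-\gamma)$ is bounded along a subsequence.

**Remark 3.7 (Signs of eigenvectors).** WZD make the first nonzero coordinate of each eigenvector positive and treat the resulting map as continuous. If the first coordinate of $v_i$ stays away from zero, their choice of $\hat v_i$ agrees with ours with probability tending to one. In general, alignment is needed.

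For example, take $p=2$, $v_1=e_2$ and $v_2=e_1$. By (4) with $c=e_1$, the first coordinate of our $\hat v_1$ is negative with probability tending to $1/2$. On that event their rule returns $-\hat v_1$, which is close to $-v_1$. The statistic in (4) for $c=(e_1+e_2)/\sqrt2$ is then not tight.

## 4 Summary and Discussion

Two properties of the Hadamard matrix account for the theorem. Entries of equal modulus make each transformed coordinate a Rademacher sum, whose kurtosis gives the constant $3$. Orthogonality makes the empirical kurtosis concentrate. The recursive structure makes the transform fast, but the limit law does not depend on it.

Like WZD, we keep $p$ fixed and sample rows independently. We have not revisited their central limit theorems for other sketching distributions or their analysis of Newton sketching.

# Appendix

## A Technical Reminders

We use three standard facts and include their proofs. Here $d$ is uniform on $\{\pm1\}^n$.

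**Rademacher moments.** For $w\in\mathbb R^n$,

$$\mathbb E(w^\top d)^4=3\|w\|^4-2\|w\|_4^4,\qquad\mathbb E(w^\top d)^6\le15\|w\|^6.\tag{5}$$

Indeed, only monomials that are even in every $d_j$ contribute. The fourth moment is thus $\sum_jw_j^4+3\sum_{j\ne k}w_j^2w_k^2$. Replacing the signs by standard Gaussians can only increase each contributing term, which gives the sixth-moment bound.

**Convex Poincaré inequality.** If $F:\mathbb R^n\to\mathbb R$ is convex and differentiable, then

$$\operatorname{Var}F(d)\le2\,\mathbb E\|\nabla F(d)\|^2.\tag{6}$$

Let $\Delta_j=F(d)-F(d-2d_je_j)$ be the effect of flipping the $j$th sign. The increments of the martingale $\mathbb E[F\mid d_1,\dots,d_j]$ are $\mathbb E[\Delta_j/2\mid d_1,\dots,d_j]$. Each $\Delta_j$ is symmetrically distributed, and convexity gives $\Delta_j\le2d_j\partial_jF(d)$. By Jensen's inequality,

$$\operatorname{Var}F\le\tfrac14\sum_j\mathbb E\Delta_j^2=\tfrac12\sum_j\mathbb E(\Delta_j)_+^2\le2\sum_j\mathbb E(\partial_jF)^2 .$$

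**Lyapunov's estimate.** If $Y_1,\dots,Y_n$ are independent and centered, with total variance $s^2$, then

$$\Big|\mathbb Ee^{\mathrm it\sum_rY_r}-e^{-t^2s^2/2}\Big|\le\tfrac12|t|^3\sum_r\mathbb E|Y_r|^3.\tag{7}$$

Let $G_r$ be a centered Gaussian with the variance of $Y_r$, so that $\mathbb E|G_r|^3\le2(\mathbb EY_r^2)^{3/2}\le2\mathbb E|Y_r|^3$. By Taylor's formula, the characteristic functions of $Y_r$ and $G_r$ differ by at most $|t|^3(\mathbb E|Y_r|^3+\mathbb E|G_r|^3)/6$. Replacing the factors of $\prod_r\mathbb Ee^{\mathrm itY_r}$ one at a time gives (7).

## B Proofs of the Results for PCA

### B.1 Proof of Theorem 2.4

The claims are invariant under scaling $X$, so take $\Lambda_1=1$. By Condition 2.3 B, there is a constant $g>0$ such that, for large $n$, all the $\Lambda_k$ and all gaps between them are at least $g$.

The matrix $A=\hat\Sigma-\Sigma=VL\Omega LV^\top$ has norm $O_P(\eta)$. Weyl's inequality $|\hat\Lambda_k-\Lambda_k|\le\|A\|$ gives $\hat\Lambda_k=\Lambda_k+O_P(\eta)$. Multiplying $\hat\Sigma\hat v_i=\hat\Lambda_i\hat v_i$ by $v_k^\top$ yields

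$$(\hat\Lambda_i-\Lambda_k)\,v_k^\top\hat v_i=v_k^\top A\hat v_i.\tag{8}$$

For $k\ne i$, this shows that $v_k^\top\hat v_i=O_P(\eta)$. Since $\hat v_i$ is a unit vector with $v_i^\top\hat v_i\ge0$, we get $v_i^\top\hat v_i=1+O_P(\eta^2)$ and $\hat v_i=v_i+O_P(\eta)$.

The right side of (8) is therefore $\sqrt{\Lambda_i\Lambda_k}\,\Omega_{ki}+O_P(\eta^2)$. Reading (8) again, for $k=i$ and for $k\ne i$, gives

$$\hat\Lambda_i-\Lambda_i=\Lambda_i\Omega_{ii}+O_P(\eta^2),\qquad v_k^\top\hat v_i=\frac{\sqrt{\Lambda_i\Lambda_k}}{\Lambda_i-\Lambda_k}\Omega_{ki}+O_P(\eta^2).$$

With $b$ from (2), it follows that

$$\frac{\hat\Lambda_i-\Lambda_i}{\hat\Lambda_i}=Q(u_i,u_i)+O_P(\eta^2),\qquad c^\top(\hat v_i-v_i)=Q(Ub,u_i)+O_P(\eta^2).\tag{9}$$

The fractions in (2) have modulus between $g$ and $1/g$. Hence $b^\top Mb$ lies between two positive constant multiples of $1-(c^\top v_i)^2$, which proves the stated equivalence. The estimates $\hat\Lambda_k-\Lambda_k=O_P(\eta)$ and $\hat v_k-v_k=O_P(\eta)$ hold for every $k$, so $\hat b=b+O_P(\eta)$. Both limits now follow from (9), Condition 2.2 and Slutsky's lemma. ∎

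### B.2 Proof of Theorem 3.1

We have $\eta\le m^{-1/2}\to0$, so Lemma 3.3, applied to the $p^2$ entries of $\Omega$, gives Condition 2.1.

For any unit vector $b\in\mathbb R^p$, we have $\|Ub\|_\infty\le\max_j\|U_{j:}\|$ and $(Ub)^\top u_i=b_i$. By (3) and Lemma 3.4, Condition 2.2 holds along $u_i$ with $M=I_p+2e_ie_i^\top$.

Now apply Theorem 2.4. Here $M_{ii}=3$, and $\hat b^\top M\hat b=\|\hat b\|^2$ because $\hat b_i=0$. This gives (1) and (4). ∎

### B.3 Proof of Lemma 3.3

Put $R=\sqrt n\,HDa$ and $\tilde R=\sqrt n\,HD\tilde a$. The entries of $\sqrt nH$ are signs, so each $R_r$ has the law of $a^\top d$, and likewise for $\tilde R_r$.

The variables $\xi_r=(B_r-\gamma)/\sqrt{\gamma(1-\gamma)}$ have mean zero and variance one. Since $S^\top S-I_n=DH^\top(B/\gamma-I_n)HD$ and $B_r/\gamma-1=\eta\sqrt n\,\xi_r$,

$$\frac{Q(a,\tilde a)}\eta=\frac1{\sqrt n}\sum_{r=1}^n\xi_rR_r\tilde R_r.\tag{10}$$

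Given $d$, the summands are independent and centered, with total variance

$$s^2=\frac1n\sum_{r=1}^nR_r^2\tilde R_r^2 .$$

By Cauchy–Schwarz and (5), $\mathbb Es^2\le3\|a\|^2\|\tilde a\|^2$. ∎

### B.4 Proof of Lemma 3.4

We first prove the key estimate.

**Lemma B.1 (Empirical fourth moment).** *For $w\in\mathbb R^n$, let $x=\sqrt n\,HDw$ and $K(w)=n^{-1}\sum_rx_r^4$. Then*

$$\mathbb E\,\big|K(w)-3\|w\|^4\big|\le24\,\|w\|_\infty\|w\|^3 .$$

*Proof.* The vector $x=\sqrt n\,H\operatorname{diag}(w)\,d$ is linear in $d$, so $K(w)$ is a convex function of $d\in\mathbb R^n$. With $x^3=(x_r^3)_{r\le n}$, its partial derivatives are

$$\partial_jK(w)=\frac4{\sqrt n}\,w_j\,(H^\top x^3)_j.\tag{11}$$

Orthogonality gives $\|H^\top x^3\|^2=\sum_rx_r^6$. By (6) and (5),

$$\operatorname{Var}K(w)\le\frac{32}n\|w\|_\infty^2\sum_r\mathbb Ex_r^6\le480\,\|w\|_\infty^2\|w\|^6.$$

Also by (5), $|\mathbb EK(w)-3\|w\|^4|=2\|w\|_4^4\le2\|w\|_\infty\|w\|^3$. The claim follows because $\sqrt{480}+2<24$. ∎

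Now apply (7) to (10) conditionally on $d$, and then average over $d$. We have $\mathbb E|R_r\tilde R_r|^3\le15$ by Cauchy–Schwarz and (5). We also have $\mathbb E|\xi_r|^3\le\max|\xi_r|\le(\gamma(1-\gamma))^{-1/2}$. Since $n\gamma=m$ and $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,\infty)$,

$$\Big|\mathbb Ee^{\mathrm itQ(a,\tilde a)/\eta}-e^{-t^2\sigma^2/2}\Big|\le\frac{t^2}2\,\mathbb E|s^2-\sigma^2|+\frac{8|t|^3}{\sqrt{m(1-\gamma)}}.\tag{12}$$

The scalar identity $12u^2v^2=(u+v)^4+(u-v)^4-2u^4-2v^4$ gives

$$12s^2=K(a+\tilde a)+K(a-\tilde a)-2K(a)-2K(\tilde a).\tag{13}$$

Because $\|a\pm\tilde a\|^2=2\pm2a^\top\tilde a$, replacing each $K(w)$ by $3\|w\|^4$ turns the right side into $12\sigma^2$. Also $\|a+\tilde a\|^3+\|a-\tilde a\|^3\le8$. Lemma B.1 therefore yields

$$\mathbb E|s^2-\sigma^2|\le\tfrac{24}{12}\,(2\mu\cdot8+2\mu+2\mu)=40\mu .$$

Substituting in (12) proves the bound. For the limit, replace $t$ by $t/\sigma$, note that $\sigma\ge1$, and apply Lévy's continuity theorem. ∎

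This completes the proof of Theorem 3.1.

## C Proofs of the Results for Least Squares

We use one more elementary fact.

**Deterministic rotations.** If $Z\Rightarrow\mathcal N(0,I_k)$ and $O$ is a deterministic sequence of $l\times k$ matrices with orthonormal rows, then $OZ\Rightarrow\mathcal N(0,I_l)$. Indeed, the characteristic functions of $Z$ converge uniformly on bounded sets, and $\|O^\top t\|=\|t\|$.

### C.1 Proof of Theorem 2.5

Let $h=U^\top(S^\top S-I_n)z$ and $Z=\eta^{-1}M^{-1/2}h$. Condition 2.2 with $b=M^{-1/2}t$ and the Cramér–Wold device give $Z\Rightarrow\mathcal N(0,I_p)$.

The normal equations read $\hat\Sigma(\check\beta-\beta)=\pm X^\top(S^\top S-I_n)f$. The sign is plus for $\hat\beta$, where we use $X^\top\varepsilon=0$, and minus for $\hat\beta^{(\mathrm p)}$. Hence

$$\check\beta-\beta=\pm\|f\|\,VL^{-1}(I_p+\Omega)^{-1}h=\pm\eta\,T\,(Z+o_P(1)),\qquad T=\|f\|\,VL^{-1}M^{1/2}.$$

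Since $C=TT^\top$, the deterministic matrix $C^{-1/2}T$ is orthogonal. This proves the first claim.

For the second, rescale $X$ and $y$ so that $\|X\|=\|f\|=1$, which leaves the statistics unchanged. The spectra of $\Sigma$ and $C$ then stay in a compact subset of $(0,\infty)$, so it suffices to prove $\hat C_\kappa=C+o_P(1)$. We already have $\hat\Sigma=\Sigma+o_P(1)$ and $\check\beta=\beta+o_P(1)$.

For sketch-and-solve, $U^\top z=0$ and $C=\Sigma^{-1}$. The vector $S(y-X\hat\beta)$ is the residual of $Sz$ after projection onto the columns of $SU$. Therefore

$$\|S(y-X\hat\beta)\|^2=\|Sz\|^2-h^\top(I_p+\Omega)^{-1}h\to_P1.$$

For partial sketching, $C=\Sigma^{-1}+\kappa\beta\beta^\top$ and $\beta$ is bounded. Moreover $\|SX\hat\beta^{(\mathrm p)}\|^2=\beta^\top\Sigma\beta+o_P(1)=1+o_P(1)$. In both cases $\hat C_\kappa=C+o_P(1)$. ∎

### C.2 Proof of Theorem 3.2

Lemma 3.3 gives Condition 2.1 and $\|Sz\|\to_P1$. For any sequence of unit vectors $b$, either $\|Ub\|_\infty\to0$ or $\|z\|_\infty\to0$. Since $Q$ is symmetric, Lemma 3.5 gives Condition 2.2 along $z$ with $M=I_p+2U^\top zz^\top U$. Apply Theorem 2.5 with $\kappa=2$. ∎

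### C.3 Proof of Lemma 3.5

We freeze the signs at the large coordinates of $\tilde a$. Put $\delta=\|a\|_\infty^{1/2}$ and $J=\{j:|\tilde a_j|>\delta\}$. Write $w_J$ for a vector $w$ with its entries outside $J$ set to zero.

Since $|J|\le\delta^{-2}$, we have $\|a_J\|\le\delta$, so $Q(a_J,\tilde a)/\eta\to_P0$ by Lemma 3.3. It thus suffices to treat $Q(a',\tilde a)$ with $a'=a-a_J$. Let $R,\tilde R,s^2$ refer to the pair $(a',\tilde a)$, and keep $\sigma^2=1+2(a^\top\tilde a)^2$. The derivations of (12) and (13) apply to any vectors of norm at most one, so we need only show that $\mathbb E|s^2-\sigma^2|\to0$.

Each of the four vectors $w$ in (13) has norm at most $2$, and entries of modulus at most $2\delta$ outside $J$. Apply (6) to the signs outside $J$ only. By (11) and (5),

$$\mathbb E\operatorname{Var}\big(K(w)\mid d_J\big)\le2\sum_{j\notin J}\mathbb E\big(\partial_jK(w)\big)^2\le480\,(2\delta)^2\|w\|^6 .$$

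Hence $\mathbb E\big|s^2-\mathbb E[s^2\mid d_J]\big|=O(\delta)$.

Next we show that this conditional mean is not random. Write $\tilde R=P+N$ with $P=\sqrt n\,HD\tilde a_J$. Then $P$ is a function of $d_J$, while $(R,N)$ is independent of $d_J$. We have $\mathbb E[R_r^2N_r]=0$ by symmetry, and $n^{-1}\sum_rP_r^2=\|\tilde a_J\|^2$ by orthogonality. Therefore

$$\mathbb E[s^2\mid d_J]=\|a'\|^2\|\tilde a_J\|^2+\frac1n\sum_r\mathbb E[R_r^2N_r^2].$$

Being deterministic, this equals $\mathbb Es^2$. Finally, (13) and (5) give

$$\mathbb Es^2=\|a'\|^2+2(a'^\top\tilde a)^2-2\sum_j(a_j'\tilde a_j)^2=\sigma^2+O(\delta).\qquad∎$$

### C.4 Comparison with the general conditions of WZD

Take $\eta=\sqrt{\tau_{m,n}/m}$ in the notation of WZD.

**PCA.** Their Condition 2.8 states that the vector $\omega$ of upper-triangular entries of $\Omega$ satisfies $\eta^{-1}\Gamma^{-1/2}\omega\Rightarrow\mathcal N(0,I)$. Here $\Gamma$ is the corresponding submatrix of their covariance $G_n$, and its spectrum is bounded away from $0$ and $\infty$. This implies Condition 2.1.

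Since $Q(Ub,u_i)=\sum_kb_k\Omega_{ik}$ is linear in $\omega$, the fact on deterministic rotations gives Condition 2.2 along $u_i$, with $M_{kl}=(G_n)_{(ik),(il)}$. For $b$ from (2), the quantities $b^\top Mb$ and $\hat b^\top M\hat b$ are their $c^\top\Delta_{n,i}c$ and $c^\top\hat\Delta_{m,n,i}c$. Thus Theorem 2.4 gives their Theorem 2.9, with signs aligned as in Remark 3.7.

**LS.** The hypotheses of their Theorems 2.5 and B.2 give $b^\top\Omega b=O_P(\eta)$ for each unit vector $b$, and hence Condition 2.1 by polarization. Their one-dimensional normality assumption is Condition 2.2 along $z$, and its special case corresponds to $\kappa=\psi+1$. The property $\|Sz\|\to_P1$ comes from their boundedness condition applied to $(z,z)$, as in their own proof. Thus Theorem 2.5 gives both results.
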